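\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ave}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\title[Ohm's law for two-choice regulation]{Ohm's law for two-choice regulation in weakly heterogeneous closed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A closed network of queues with capacity $K$, grouped in clusters, is studied in the mean-field limit as a model of bike sharing. A fraction $\beta$ of the customers join the less loaded of two queues, which lie in different clusters with probability at most $a$. When $a$, $1/K$ and the imbalance of the demand are below a constant depending only on $\beta$, the stationary loss is approximated by the current that an electrical network cannot carry under a voltage $\beta K/3$. The constants in the error bound do not depend on the network.

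For a planar $n\times n$ grid of clusters with i.i.d.\ bounded demand fluctuations of relative size $\sigma$, and $K/2$ customers per queue, the loss is asymptotic to $6\sigma^2/(\pi\beta^2aK)$, provided that $K\gg\log(1/\sigma)$, $\sigma\log^3K\ll1$ and $n\gg K/\sigma$. If the fluctuations are symmetric, no fleet size does better to first order. Thus a vanishing heterogeneity replaces the exponential gain of two choices by an explicit law in $1/K$.
\end{abstract}

\maketitle

\section{Introduction}

{\bf The power of two choices.} Sending each customer to the shorter of two random queues makes long queues very rare \cite{VDK,Mitz}. Fricker and Gast \cite{FG} carried this principle to bike-sharing systems, which are closed networks of stations with a finite capacity $K$. In a homogeneous system, the best proportion of problematic (empty or full) stations falls from $2/(K+1)$ to less than $4\sqrt K\,2^{-K/2}$. Their simulations on a homogeneous grid suggest that little is lost when the two stations are neighbours.

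{\bf Mean-field techniques and heterogeneity.} Fricker and Servel \cite{FS} asked what remains of this gain in a heterogeneous system. They group the stations in clusters and draw both choices in the same cluster. The rule then cannot move bikes between clusters, and of two unequally loaded clusters one always performs badly. They leave open the performance with many clusters, and with only a fraction of the users following the rule. They also set aside choices between stations with different parameters, which they expect to be accessible only numerically.

{\bf Motivation.} In a city these three questions come together. Districts touch, and the few users who compare stations on both sides of a boundary carry bikes from the fuller district to the emptier one. The operator wants to know whether this restores the exponential gain and, if not, how many docks are needed.

A natural guess is that regulation succeeds as soon as the flexible users are numerous enough to carry the surplus across every boundary. At finite capacity this is the wrong criterion. The rule produces a flow only where occupancies differ. These differences add up along a path, and their sum cannot exceed $K$. The capacity acts as a limit on a voltage.

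{\bf A model.} We take the model of \cite{FS} with a common capacity $K$ and any number of clusters. A fraction $\beta\in(0,1]$ of the customers are offered a second queue, whose cluster is drawn from a reversible kernel. The largest probability that it differs from the first cluster is called the overlap and denoted by $a$. In \cite{FS}, $a=0$. The performance measure is the loss $L$, the number of refused pickups and returns per attempted return. The number of queues per cluster tends to infinity before any other limit is taken.

{\bf The results.} Theorem~\ref{thm:ohm} is an Ohm's law for two-choice regulation. It applies to every network whose overlap, imbalance and inverse capacity are below a constant $a_0(\beta)$. Inject the imbalance of each cluster as a current in the graph of clusters, and confine the potential to an interval of length $\beta K/3$. The loss is the current that cannot be carried, up to an explicit error which is cubic in the currents as long as they do not saturate the boundaries.

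Theorem~\ref{thm:plane} solves the basic planar case. The clusters form an $n\times n$ torus with a fixed overlap $a\le a_0(\beta)$, and their demands have i.i.d.\ bounded fluctuations of relative size $\sigma$. Suppose that $K\gg\log(1/\sigma)$, $\sigma\log^3K\ll1$ and $n\gg K/\sigma$. Then, with $K/2$ bikes per station,
\begin{equation}\label{main}
L\sim\frac{6\,\sigma^2}{\pi\,\beta^2a\,K}.
\end{equation}
A similar law holds for every filling ratio. If the fluctuations are symmetric, no fleet size improves on \eqref{main} to first order (Corollary~\ref{cor:fleet}).

For instance, a heterogeneity as small as $\sigma=(\log K)^{-4}$ gives a loss $K^{-1+o(1)}$, which has the exponent of the unregulated homogeneous system. Halving the compliance costs a factor four in capacity. No bottleneck is involved: if also $\sigma\log n\ll1$, the same users can be directed so that the loss is exponentially small (Proposition~\ref{prop:bias}).

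The proof has two parts. The first attaches a scalar potential to the occupancy distribution of each cluster, and shows that one dock is worth exactly $\beta/3$ units of potential. The second computes the pressure that a planar membrane under random forces exerts on two distant walls.

{\bf Related works.} Heterogeneous systems without choice are analyzed in \cite{FGM,FT} and, with an explicit geometry, in \cite{Moh}. Mean-field models of users guided by availability information appear in \cite{TP}. For local choices, Rutten and Mukherjee \cite{RM} recover the fully flexible mean field on spatial graphs with diverging degrees, when the load is subcritical and asymptotically uniform. Here the load is critical, and the effect of its non-uniformity is what we compute.

Flow conditions for balancing unequal loads are classical \cite{Hajek,FM}, but they do not detect the loss \eqref{main}. Allocation processes on graphs \cite{PTW,Oke,Kra} concern the gap created by random arrivals rather than by a permanent imbalance; effective resistances appear in \cite{Kra} for an averaging rule. To our knowledge, no asymptotic formula for the loss was known for local choices under heterogeneous demand.

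Some ideas come from other fields. The fronts of Section~\ref{sec:fronts} are discrete shock profiles in the sense of \cite{Jen}. The linear problem of Section~\ref{sec:plane} is the ground state of a random-field surface, studied without walls in \cite{DHP}. The constant $1/(4\pi)$ has the same origin as in the planar matching problem \cite{CLPS,AST}, and smoothing the noise by the heat flow is borrowed from \cite{AST}.

{\bf Outline of the paper.} Section~\ref{sec:model} defines the network and Section~\ref{sec:conv} gives its mean-field limit. The two theorems are proved in Section~\ref{sec:perf} and applied to sizing in Section~\ref{sec:dim}. Section~\ref{sec:concl} discusses their limits. Two lemmas on the linear problem are proved in the Appendix.

\section{Model Description}\label{sec:model}

There are $N$ one-server queues (stations) with capacity $K$, one infinite-server queue (bikes in use) with service rate $\mu$, and $M$ customers (bikes), with $M/N\to s>0$. The stations are divided into finitely many clusters. Cluster $i$ contains a proportion of them tending to $\alpha_i>0$, and its stations have service rate $\lambda_i>0$. Service times are exponential and independent. A customer served at a station joins the infinite-server queue.

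A customer served at the infinite-server queue draws a cluster $i$ with probability $\gamma_i>0$, and a uniform station in it. With probability $\beta$ she also draws a cluster $j$ with probability $q_{ij}$ and a uniform station in it, and keeps the less loaded of the two stations. Ties are broken by a fair coin. If the selected station is full, she starts a new service in the infinite-server queue. The stochastic matrix $Q=(q_{ij})$ satisfies $\gamma_iq_{ij}=\gamma_jq_{ji}$, and the overlap is
\[
a=\max_i\,(1-q_{ii}).
\]

For functions $F$ of a cluster and $G$ of a pair of clusters, write
\[
\av F=\sum_i\gamma_iF_i,\qquad \ave G=\sum_{i\ne j}\gamma_iq_{ij}G_{ij},\qquad(\nabla F)_{ij}=F_j-F_i,
\]
and $\|F\|_p=\av{|F|^p}^{1/p}$. If $G$ is antisymmetric, reversibility gives
\begin{equation}\label{parts}
\sum_{i,j}\gamma_iq_{ij}G_{ij}F_i=-\tfrac12\ave{G\,\nabla F}.
\end{equation}

Let $u_{i,k}$ be the proportion of the stations of cluster $i$ with at least $k$ customers. The sequence $u_i$ is indexed by $\mathbb Z$, with $u_{i,k}=1$ for $k\le0$ and $u_{i,k}=0$ for $k>K$. Put
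\[
p_{i,k}=u_{i,k}-u_{i,k+1},\qquad A_{i,k}=1-\beta+\beta\sum_jq_{ij}(u_{j,k}+u_{j,k+1}).
\]
By reversibility, a customer selects a station of cluster $i$ holding $k$ customers with probability $\gamma_iA_{i,k}p_{i,k}$.

\section{Convergence Results}\label{sec:conv}

\subsection{The dynamical system and its equilibrium point}
Let $Y=s-\sum_i\alpha_i\sum_{k=1}^Ku_{i,k}$ be the number of bikes in use per station. By Kurtz's theorem \cite{Kurtz}, if the initial states converge, then the process converges on bounded time intervals to the solution of
\begin{equation}\label{ode}
\alpha_i\dot u_{i,k}=\mu Y\gamma_iA_{i,k-1}p_{i,k-1}-\alpha_i\lambda_ip_{i,k},\qquad1\le k\le K.
\end{equation}
The state space is the compact convex set where $Y$ and all $p_{i,k}$ are nonnegative.

\begin{proposition}\label{prop:conv}
Equation \eqref{ode} has a unique equilibrium point, which attracts all solutions. As $N\to\infty$, the invariant measures converge to the Dirac mass at this point.
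\end{proposition}

\begin{proof}
We use the classical link between order, conservation and $\ell^1$ contraction \cite{CT}. Take $Y$ and the $\alpha_iu_{i,k}$ as coordinates, with
\[
\dot Y=\sum_i\alpha_i\lambda_iu_{i,1}-\mu Y\Big(1-\sum_i\gamma_iA_{i,K}u_{i,K}\Big).
\]
The components of the vector field add up to zero, and its Jacobian has nonnegative off-diagonal entries. The difference of two solutions therefore solves the forward equation of a time-dependent Markov chain on the coordinates, with bounded rates.

This chain jumps from $(i,k)$ to $(i,k-1)$, and from $(i,1)$ to the coordinate $Y$, at rate at least $\lambda_i$. From any state it is thus at $Y$ one time unit later with probability bounded below. The difference has total mass zero, so its $\ell^1$ norm contracts by a fixed factor per time unit. This proves the first statement. Every limit point of the invariant measures is invariant under the flow, hence is the Dirac mass at the equilibrium.
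\end{proof}

\subsection{Losses and currents}
From now on $u$ is the equilibrium point. Then $Y>0$, since otherwise all stations would be empty and $s=0$. The \emph{imbalance} of cluster $i$ is
\[
f_i=1-\frac{\alpha_i\lambda_i}{\mu Y\gamma_i}.
\]
Thus $1/(1-f_i)$ is the load that the cluster would have without overlap. The equilibrium equations read
\begin{equation}\label{eq}
(1-f_i)\,p_{i,k+1}=A_{i,k}\,p_{i,k},\qquad0\le k<K.
\end{equation}

\begin{definition}
Let $B_i=A_{i,K}p_{i,K}$ and $E_i=(1-f_i)p_{i,0}$. Then $\av B$ and $\av E$ are the numbers of refused returns and refused pickups per attempted return. The loss is $L=\av B+\av E$.
\end{definition}

For sequences $v,w$ with finite total variation $\TV$, define the antisymmetric form
\[
\omega(v,w)=\sum_{k\in\mathbb Z}(v_kw_{k+1}-v_{k+1}w_k).
\]
If $v,w$ are the tails of independent variables $H,H'$, then $\omega(v,w)=\mathbb P(H'>H)-\mathbb P(H'<H)$. If $w$ tends to $0$ at both ends, then
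\begin{equation}\label{omega}
\omega(v,w)=\sum_k(v_{k-1}-v_{k+1})w_k,\qquad|\omega(v,w)|\le2\TV(v)\|w\|_\infty.
\end{equation}
The \emph{current} from $j$ to $i$ is $J_{ij}=\omega(u_i,u_j)\in[-1,1]$. Since $\sum_{k=0}^KA_{i,k}p_{i,k}=1+\beta\sum_jq_{ij}J_{ij}$, summing \eqref{eq} gives Kirchhoff's law
\begin{equation}\label{kirchhoff}
B_i-E_i=f_i+\beta\sum_jq_{ij}J_{ij}.
\end{equation}
In particular $|\av f|\le L$.

\section{Performance Analysis}\label{sec:perf}

In Sections~\ref{sec:fronts} to \ref{sec:ohm}, $c$ and $C$ are positive constants depending only on $\beta$. Write $\hat x=\min(|x|,1)$.

\subsection{Preliminary results on the homogeneous case}\label{sec:fronts}
Let $g(v)=(1-\beta)v+\beta v^2$. A \emph{front} is a sequence $(U_k)_{k\in\mathbb Z}$ in $(0,1)$ with $U_{k+1}=g(U_k)$. It decreases from $1$ to $0$, and it solves \eqref{eq} on all of $\mathbb Z$ for a single balanced cluster. The first lemma gives the right coordinate on the family of fronts.

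\begin{lemma}\label{lem:front}
Let $m(t)=K/2+3t/\beta$. The fronts have a $C^2$ parametrization $U(t)$, $t\in\mathbb R$, with
\begin{equation}\label{decay}
|U_k(t)-\one_{k\le m(t)}|+|U_k'(t)|+|U_k''(t)|\le Ce^{-c|k-m(t)|},
\end{equation}
such that $\Omega(t,t')=\omega(U(t),U(t'))$ satisfies
\begin{equation}\label{Omega}
|\Omega(t,t+x)-x|\le Cx^2,\qquad\sgn(x)\,\Omega(t,t+x)\ge c\,\hat x.
\end{equation}
\end{lemma}

\begin{proof}
A front is determined by $v=U_{\lfloor K/2\rfloor}\in(0,1)$, and $\partial_vU_k>0$. As $g'(0)<1<g'(1)$, the iterates of $g$ and of $g^{-1}$ converge geometrically with their first two derivatives, locally uniformly in $v$. Define $t$ by $t=0$ at $v=1/2$ and
\[
dt=\sum_k(U_{k-1}-U_{k+1})\,dU_k.
\]
When $v$ increases from $v_0$ to $g^{-1}(v_0)$, the front moves up by one level, and the intervals swept by the $U_k$ tile $(0,1)$. Hence $t$ increases by
\[
\int_0^1\big(g^{-1}(v)-g(v)\big)\,dv=1-2\int_0^1g(v)\,dv=\frac\beta3.
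\]
So $U_k(t+\beta/3)=U_{k-1}(t)$, and \eqref{decay} extends from one period to all $t$. By \eqref{omega},
\[
\partial_x\Omega(t,t+x)=\sum_k\big(U_{k-1}(t)-U_{k+1}(t)\big)U_k'(t+x).
\]
This is positive, equals $1$ at $x=0$ and has a bounded derivative, which gives \eqref{Omega}.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $(v_k)$ be nonincreasing from $1$ to $0$, with $|v_{k+1}-g(v_k)|\le\zeta$ for all $k$. Then there is $\Phi\in\mathbb R$ such that $\omega(U(\Phi),v)=0$ and $\|v-U(\Phi)\|_\infty\le C\zeta$.
\end{lemma}

\begin{proof}
The continuous function $t\mapsto\omega(U(t),v)$ goes from $1$ to $-1$; let $\Phi$ be a zero. We may assume $\zeta\le1/8$. Let $l$ be the first index with $v_l<1/2$, so that $v_l\ge g(1/2)-\zeta\ge1/8$. Let $U=U(t)$ be the front with $U_l=v_l$. Then $d=v-U$ satisfies $d_l=0$ and
\[
|d_{k+1}-G_kd_k|\le\zeta,\qquad G_k=1-\beta+\beta(v_k+U_k).
\]
For $k>l$ we have $U_k\le1/2-\beta/4$, so $0\le G_k\le1-\beta^2/4$. For $k<l$ we have $G_k\ge1/2$. For $k\le l-C$ we have $U_k\ge3/4$, so $G_k\ge1+\beta/4$. Iterating forwards and backwards from $l$ gives $\|d\|_\infty\le C\zeta$.

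Finally $|\Omega(\Phi,t)|=|\omega(U(\Phi),d)|\le C\zeta$. By \eqref{Omega} and \eqref{decay}, $\|U(\Phi)-U(t)\|_\infty\le C\zeta$.
\end{proof}

\subsection{The potential of a cluster}
We start with a maximum principle, valid for every network.

\begin{lemma}\label{lem:max}
Let $f^*=\max_if_i$ and $f_*=\min_if_i$. For every cluster $i$,
\[
B_i\le g\big(\max_ju_{j,K}\big)\le\|f\|_\infty+1/K.
\]
The mean occupancy $\sum_{k=1}^Ku_{i,k}$ is at most $1/|f^*|$ if $f^*<0$, and at least $K-1/f_*$ if $f_*>0$.
\end{lemma}

\begin{proof}
Let $\overline u_k=\max_iu_{i,k}$. For $1\le k\le K$, write \eqref{eq} between levels $k-1$ and $k$ in a cluster attaining this maximum. This gives
\[
(1-f^*)(\overline u_k-\overline u_{k+1})\le g(\overline u_{k-1})-g(\overline u_k).
\]
Summing, $(1-f^*)\overline u_{k+1}\le g(\overline u_k)-g(\overline u_K)\le\overline u_k-g(\overline u_K)$ for $0\le k\le K$. Averaging over $k$ bounds $g(\overline u_K)$, and $B_i\le g(\overline u_K)$ by definition. If $f^*<0$, we also get $\overline u_k\le(1+|f^*|)^{-k}$.

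The minima $\underline u_k$ satisfy the reverse of the displayed inequality, with $f_*$. Summing it from $1$ to $k$ gives $1-\underline u_k\le1-g(\underline u_k)\le(1-f_*)(1-\underline u_{k+1})$, whence the last statement.
\end{proof}

Put $V=\beta K/3$. Until the end of Section~\ref{sec:ohm} we assume
\begin{equation}\label{small}
\max\big(a,\ \|f\|_\infty,\ 1/K\big)\le a_0,
\end{equation}
where $a_0=a_0(\beta)\le1/4$ is small enough.

\begin{lemma}\label{lem:pot}
There are potentials $\Phi_i$ with $|\Phi_i|\le V/2+C$ such that $e_i=\|u_i-U(\Phi_i)\|_\infty$ satisfies
\begin{equation}\label{shape}
e_i\le C\Big(|f_i|+B_i+\sum_{j\ne i}q_{ij}\|u_i-u_j\|_\infty\Big)\le Ca_0,
\end{equation}
and
\begin{equation}\label{tails}
p_{i,k}\le Ce^{-c|k-m(\Phi_i)|}.
\end{equation}
Moreover, with $X=\Phi_j-\Phi_i$ and $S=e_i+e_j$,
\begin{equation}\label{flux}
|J_{ij}-\Omega(\Phi_i,\Phi_j)|\le C(\hat XS+S^{3/2}).
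\end{equation}
\end{lemma}

\begin{proof}
For $0\le k\le K$, \eqref{eq} gives $(1-f_i)u_{i,k+1}=\sum_{l=k}^KA_{i,l}p_{i,l}-B_i$. If each $u_j$ is replaced by $u_i$ in $A_{i,l}$, the sum becomes $g(u_{i,k})$. Therefore
\[
|u_{i,k+1}-g(u_{i,k})|\le|f_i|+B_i+2\sum_{j\ne i}q_{ij}\|u_i-u_j\|_\infty,
\]
and the left side vanishes for the other values of $k$. Lemmas~\ref{lem:shadow} and \ref{lem:max} give $\Phi_i$ and \eqref{shape}, with $C$ independent of $a_0$.

For $a_0$ small, $e_i\le1/16$. By \eqref{decay}, $u_{i,k}\le1/8$ for $k\ge m(\Phi_i)+C$, and $u_{i,k+1}\ge7/8$ for $k\le m(\Phi_i)-C$. Since $u_{i,0}=1$ and $u_{i,K+1}=0$, we get $|\Phi_i|\le V/2+C$. In the first range $A_{i,k}\le1-\beta+\beta(1/4+2a)$, and in the second $A_{i,k}\ge1-\beta+\frac74\beta(1-a)$. For $a_0$ small, the ratio $A_{i,k}/(1-f_i)$ is thus at most $1-\beta/2$ in the first range and at least $1+\beta/2$ in the second. With \eqref{eq}, this proves \eqref{tails}.

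Write $U^i=U(\Phi_i)$ and $d^i=u_i-U^i$. The choice of $\Phi_i$ means that $\omega(U^i,d^i)=0$. Hence
\[
J_{ij}-\Omega(\Phi_i,\Phi_j)=\omega(U^i-U^j,d^i+d^j)+\omega(d^i,d^j).
\]
By \eqref{decay}, $\TV(U^i-U^j)\le C\hat X$. The variation of $d^i$ within distance $h\ge1$ of $m(\Phi_i)$ is at most $Che_i$. Outside, it is at most $2e_i+Ce^{-ch}$, because $u_i$ and $U^i$ are monotone. Taking $h=e_i^{-1/2}$ gives $\TV(d^i)\le C\sqrt{e_i}$. Now \eqref{flux} follows from \eqref{omega}.
\end{proof}

By \eqref{tails}, $B_i\le Ce^{-c(V/2-\Phi_i)}$ and $E_i\le Ce^{-c(V/2+\Phi_i)}$. Losses thus occur near the walls $\pm V/2$. Separating the clusters within distance $w>0$ of the relevant wall from the others, we obtain
\begin{equation}\label{walls}
\av{(B-E)\Phi}\ge(V/2-w)L-Ce^{-cw}.
\end{equation}

\subsection{Results on general networks}\label{sec:ohm}
The next inequality is the central step. It compares the equilibrium with any solution of a linear equation, and needs no prior bound on the gradient of $\Phi$.

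\begin{proposition}\label{prop:key}
There is $\tau=\tau(\beta)>0$ such that, under \eqref{small}, for every function $\varphi$ with $|\varphi|\le K$ and $r=f+\beta(Q-I)\varphi$,
\[
\av{(B-E-r)(\Phi-\varphi)}\le C\big(L+R(\varphi)\big),
\]
where
\[
R(\varphi)=\|f\|_3^3+\ave{|\nabla\varphi|^3}+K\ave{|\nabla\varphi|\one_{|\nabla\varphi|>\tau}}.
\]
\end{proposition}

\begin{proof}
Let $X=\nabla\Phi$, $Z=\nabla\varphi$ and $S_{ij}=e_i+e_j$. By \eqref{kirchhoff} and \eqref{parts}, the left side is $-\frac\beta2\ave{(J-Z)(X-Z)}$. We claim that on each pair of clusters
\begin{equation}\label{edge}
(J-Z)(X-Z)\ge c\hat X^3-C\big(|Z|^3+S^3+K|Z|\one_{|Z|>\tau}\big).
\end{equation}
By \eqref{Omega} and \eqref{flux}, $\sgn(X)J\ge c_1\hat X-C_1S$. Fix $D\ge2$ with $(C_1+1)/D\le c_1/2$, put $\tau=1/(2D)$, and take $a_0$ so small that $S\le\tau$. There are three cases.

(i) $|Z|>\tau$. Then \eqref{edge} follows from $|J|\le1$ and $|X|+|Z|\le CK$.

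(ii) $|Z|\le\tau$ and $|X|>D(|Z|+S)$. Then $|Z|+S\le\hat X/D$. Both factors have the sign of $X$, and their product is at least $c_1\hat X^2/4$.

(iii) $|Z|\le\tau$ and $|X|\le D(|Z|+S)$. Then $\hat X^3\le C(|Z|+S)^3$. Also $|J-X|\le C(|Z|+S)^{3/2}$, by \eqref{Omega} and \eqref{flux}. It remains to use $(J-Z)(X-Z)\ge-(J-X)^2/4$.

This proves \eqref{edge}. We now absorb $S^3$. We have $\|u_i-u_j\|_\infty\le C\hat X+S$ and $B_i\le1$. So \eqref{shape} and H\"older's inequality give
\[
\|e\|_3^3\le C\big(\|f\|_3^3+L+a^2\ave{\hat X^3+S^3}\big).
\]
Since $\ave{S^3}\le8a\|e\|_3^3$, for $a_0$ small we get
\[
\ave{S^3}\le Ca\big(\|f\|_3^3+L\big)+Ca^3\ave{\hat X^3}.
\]
Sum \eqref{edge} over pairs. For $a_0$ small, the total coefficient of $\ave{\hat X^3}$ is nonnegative, and the result follows.
\end{proof}

\begin{definition}
An electrical potential at voltage $V'$ is a maximizer $\varphi$ of $\av{f\varphi}-\frac\beta4\ave{|\nabla\varphi|^2}$ subject to $|\varphi|\le V'/2$. Its residual is $r=f+\beta(Q-I)\varphi$, and the electrical loss is $\cL(f,V')=\|r\|_1$.
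\end{definition}

By optimality, $r>0$ only where $\varphi=V'/2$, and $r<0$ only where $\varphi=-V'/2$. The electrical loss is the value of a linear program:
\begin{equation}\label{LP}
\cL(f,V')=\min_{|\psi|\le V'/2}\|f+\beta(Q-I)\psi\|_1.
\end{equation}
Indeed, let $|\psi|<V'/2$ have residual $r'$. Then $\sgn(\varphi-\psi)=\sgn r$ wherever $r\ne0$, and $\av{(r-r')\sgn(\varphi-\psi)}\le0$ by \eqref{parts}. So $\|r\|_1\le\|r'\|_1$, and continuity gives \eqref{LP}.

\begin{theorem}[Ohm's law]\label{thm:ohm}
For each $\beta\in(0,1]$ there are constants $a_0,c,C>0$ such that the following holds for every network satisfying \eqref{small}. Let $V=\beta K/3$ and $K^{-1/2}\le\delta\le a_0$, and let $\varphi_\pm$ be electrical potentials at voltages $(1\pm\delta)V$. Then
\[
(1-C\delta)\,\cL\big(f,(1+\delta)V\big)-\epsilon_+\ \le\ L\ \le\ (1+C\delta)\,\cL\big(f,(1-\delta)V\big)+\epsilon_-,
\]
where $\epsilon_\pm=CR(\varphi_\pm)/(\delta K)+Ce^{-c\delta^2K}$.
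\end{theorem}

\begin{proof}
Let $\kappa=1\pm\delta$, $\varphi=\varphi_\pm$ and $\cL=\cL(f,\kappa V)$. We have
\[
\av{(B-E)\varphi}\le\kappa VL/2,\qquad\av{r\varphi}=\kappa V\cL/2,\qquad\av{r\Phi}\le(V/2+C)\cL.
\]
Insert these bounds, and \eqref{walls} with $w=\delta^2V$, in Proposition~\ref{prop:key}. This yields
\[
(1-\kappa)\frac V2(L-\cL)\le(\delta^2V+C)(L+\cL)+CR(\varphi)+Ce^{-c\delta^2K}.
\]
As $\delta^2K\ge1$, we have $\delta^2V+C\le C'\delta^2V$. Dividing by $\delta V/2$ gives the upper bound for $\kappa=1-\delta$ and the lower bound for $\kappa=1+\delta$.
\end{proof}

\subsection{Results on the planar city}\label{sec:plane}
The clusters are now the points of the torus $(\mathbb Z/n\mathbb Z)^2$, with $\alpha_i=\gamma_i=n^{-2}$. Let $q_{ii}=1-a$, and $q_{ij}=a/4$ for the four neighbours $j$ of $i$. Thus $Q-I=\frac a4\Delta$, where $\Delta$ is the usual lattice Laplacian. The demands are
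\[
\lambda_i=\lambda(1-\sigma\xi_i),
\]
where the $\xi_i$ are i.i.d.\ and bounded, with mean $0$ and variance $1$.

The parameters $\beta\in(0,1]$, $a\in(0,a_0(\beta)]$, $\lambda$, $\mu$, a filling ratio $\theta\in(0,1)$ and the law of $\xi_i$ are fixed. Constants may now depend on them. The other parameters vary so that
\begin{equation}\label{regime}
K\to\infty,\qquad\sigma\log^3K\to0,\qquad\frac K{\log(1/\sigma)}\to\infty,\qquad\frac{n\sigma}K\to\infty.
\end{equation}
Examples are $\sigma=1/K$ with $n=K^3$, and $\sigma=(\log K)^{-4}$ with $n=K^2$. Limits and $o(\cdot)$ are in probability with respect to $\xi$.

\begin{theorem}\label{thm:plane}
In the planar city, assume \eqref{regime} and $s/K\to\theta$. Then
\[
(1-\theta)\av B+\theta\av E=\big(1+o(1)\big)\frac{3\sigma^2}{\pi\beta^2aK}.
\]
In particular, \eqref{main} holds for $\theta=1/2$.
\end{theorem}

The proof uses two facts on the linear problem. Let $\partial_1,\partial_2$ be the forward differences on the torus, and $|\partial\chi|^2=(\partial_1\chi)^2+(\partial_2\chi)^2$. For a field $h$ and a width $W\ge0$, let
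\[
\cE(h,W)=\max\Big\{\av{h\chi-\tfrac12|\partial\chi|^2}:\ -\theta W\le\chi\le(1-\theta)W\Big\}.
\]
This is the \emph{free} problem. In the \emph{constrained} problem we also require $\av\chi=0$. In both, a maximizer $\chi$ has a residual $r=h+b+\Delta\chi$, where $b$ is the Lagrange multiplier of the constraint ($b=0$ in the free problem). The residual is positive only on the upper wall and negative only on the lower wall. Define
\[
\Pi(h,W)=\av{r\chi}=W\av{(1-\theta)r^++\theta r^-},
\]
and put $\eta=\xi-\av\xi$. The following lemmas are proved in the Appendix. In both, $W\to\infty$ and $n/W\to\infty$.

\begin{lemma}\label{lem:pressure}
In the free and in the constrained problem, $\Pi(\eta,W)\to1/(4\pi)$.
\end{lemma}

\begin{lemma}\label{lem:grad}
With probability tending to one, for all $b\in\mathbb R$ and $W'\in[W/2,2W]$, every maximizer of the free problem for $(\eta+b,W')$ satisfies, for $l=1,2$,
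\[
\av{|\partial_l\chi|^3}\le C\log^3W,\qquad\av{|\partial_l\chi|\one_{|\partial_l\chi|>C\log W}}\le W^{-6}.
\]
\end{lemma}

A constrained maximizer is a free maximizer for $\eta+b$, so Lemma~\ref{lem:grad} covers it too.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
\emph{Step 1: the operating point.} Let $\rho=\lambda/(\mu Y)$, so that $1-f_i=\rho(1-\sigma\xi_i)$. We use Lemma~\ref{lem:max}. If $f_*>0$, then $s\ge K-1/f_*$. If $f^*<0$, then $Y\le2\lambda/\mu$ and $s\le2\lambda/\mu+1/|f^*|$. Hence $f_*\le C/K$ and $f^*\ge-C/K$, and so $\|f\|_\infty\le C(\sigma+1/K)$. Thus \eqref{small} holds and $Y$ is bounded. By \eqref{tails}, $s=\av{m(\Phi)}+O(1)$, that is,
\begin{equation}\label{mean}
\av\Phi=(\theta-\tfrac12)V+o(K).
\end{equation}
From $1-\av f=\rho(1-\sigma\av\xi)$ we get $|\rho-1|\le C(L+\sigma|\av\xi|)$. As $\av\xi$ has variance $n^{-2}$,
\begin{equation}\label{fdec}
f=\av f+\rho\sigma\eta=\av f+\sigma\eta+o(L)+o(\sigma^2/K),
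\end{equation}
uniformly over the clusters.

\emph{Step 2: the comparison function.} Let
\[
W=\frac{\beta^2aK}{12\sigma},\qquad\text{so that}\qquad\beta(Q-I)\Big(\frac VW\chi\Big)=\sigma\Delta\chi.
\]
By \eqref{regime}, $W\to\infty$, $n/W\to\infty$ and $\sigma\log^3W\to0$. Fix $\kappa\in[1/2,2]$ with $\kappa\ne1$. Let $\chi$ be the constrained maximizer for $(\eta,\kappa W)$, with residual $r$ and $\Pi=\av{r\chi}$. Put $\tilde\Phi=\Phi-\av\Phi$ and $\tilde\varphi=V\chi/W$.

Apply Proposition~\ref{prop:key} to $\varphi=\av\Phi+\tilde\varphi$. We have $V/W=4\sigma/(\beta a)$ and $\|f\|_3^3\le C(\sigma^3+L)$. So Lemma~\ref{lem:grad} gives $R(\varphi)\le CL+o(\sigma^2)$. Since $\Phi-\varphi$ has mean zero, the constants $\av f$ and $b$ drop out. With \eqref{fdec} we obtain
\begin{equation}\label{compare}
\av{(B-E-\sigma r)(\tilde\Phi-\tilde\varphi)}\le o(KL)+o(\sigma^2).
\end{equation}

\emph{Step 3: conclusion.} Let $T=V\big((1-\theta)\av B+\theta\av E\big)$, which is of order $KL$. Use \eqref{mean}, and \eqref{walls} with $\log(1/\sigma)\ll w\ll K$. This gives
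\[
\av{(B-E)\tilde\Phi}\ge(1-o(1))T-o(\sigma^2),\qquad\av{(B-E)\tilde\varphi}\le\kappa T.
\]
Moreover $-\theta V-o(K)\le\tilde\Phi\le(1-\theta)V+o(K)$, so
\[
\av{r\tilde\varphi}=\frac VW\Pi,\qquad\av{r\tilde\Phi}\le\Big(\frac1\kappa+o(1)\Big)\frac VW\Pi.
\]
By Lemma~\ref{lem:pressure}, inequality \eqref{compare} becomes
\[
(1-\kappa)\Big(T-\frac{\sigma V}{4\pi\kappa W}\Big)\le o(T)+o(\sigma^2).
\]
Here $\sigma V/W$ is a constant multiple of $\sigma^2$. Letting $\kappa$ tend to $1$ from both sides gives $T/V=(1+o(1))\sigma/(4\pi W)$, which is the statement.
\end{proof}

{\bf Remark.} Let $P_0$ and $P_K$ be the proportions of empty and of full stations. By Lemma~\ref{lem:max}, $\max_iu_{i,K}\to0$. For $\beta<1$ the theorem thus reads
\[
\theta P_0+(1-\theta)(1-\beta)P_K\sim\frac{3\sigma^2}{\pi\beta^2aK}.
\]
For $\beta=1$ one still has $P_0+P_K\ge(1-o(1))L$. In contrast, if $\sigma=0$ all clusters have the same potential, and \eqref{tails} gives $P_0+P_K\le Ce^{-cK}$.

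\section{Dimensioning the System}\label{sec:dim}

{\bf The fleet size.} The loss \eqref{main} cannot be removed by tuning the fleet, even with full knowledge of the demands.

\begin{corollary}\label{cor:fleet}
In the planar city, assume \eqref{regime} and that the law of $\xi_i$ is symmetric. Then
\[
\inf_{s>0}L=\big(1+o(1)\big)\frac{6\sigma^2}{\pi\beta^2aK}.
\]
\end{corollary}

\begin{proof}
The value $s=K/2$ gives the upper bound. For the lower bound it suffices to consider fleet sizes with $L\le\sigma/W$. For those, $|\av f|\le\sigma/W$. Hence, uniformly in $s$, $\rho\to1$ and $f=\rho\sigma(\eta+b/W)$ with $|b|\le2$. Fix a small $\delta>0$ and let
\[
\ell(b)=W\min\big\{\|\eta+b/W+\Delta\chi\|_1:\ |\chi|\le(1+2\delta)W/2\big\}.
\]
Theorem~\ref{thm:ohm}, formula \eqref{LP} and Lemma~\ref{lem:grad} give $L\ge(1-C\delta)\sigma\ell(b)/W-o(\sigma/W)$.

The function $\ell$ is convex and $1$-Lipschitz. By symmetry $\E\ell$ is even, so $\E\ell(b)\ge\E\ell(0)$. Changing one $\xi_i$ changes $\ell(b)$ by at most $CW/n^2$. By the Efron--Stein inequality, its variance is at most $CW^2/n^2\to0$. Therefore $\ell(b)\ge\ell(0)-o(1)$, uniformly for $|b|\le2$.

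Lemma~\ref{lem:pressure}, for the free problem with $\theta=1/2$, gives $(1+2\delta)\ell(0)\to1/(2\pi)$. Letting $\delta\to0$ ends the proof.
\end{proof}

{\bf The capacity.} In the regime \eqref{regime}, a half-filled city reaches a loss $L$ with
\[
K\sim\frac{6\sigma^2}{\pi\beta^2aL}.
\]
Compliance enters twice: it multiplies the conductances in \eqref{kirchhoff}, and it multiplies the voltage $\beta K/3$.

For a general connected network with $\av f=0$, let $\psi$ solve $\beta(I-Q)\psi=f$. By \eqref{LP}, the electrical loss vanishes exactly when $K\ge3(\max\psi-\min\psi)/\beta$.

{\bf The rule.} The last result shows that the loss \eqref{main} is due to the rule, and not to a shortage of flexible users.

\begin{proposition}\label{prop:bias}
In the planar city, assume \eqref{regime} and $\sigma\log n\to0$. With probability tending to one, there is a function $\psi$ with $|\psi_j-\psi_i|\le1/2$ for neighbours and with the following property. Suppose that a customer offered stations in two different clusters $i,j$ is sent to $i$ with probability $(1+\psi_j-\psi_i)/2$, whatever the loads. Then $L\le Ce^{-cK}$ for a suitable fleet size.
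\end{proposition}

\begin{proof}
Choose $Y$ so that $\av f=0$, and solve $\beta(I-Q)\psi=f$. By Fourier analysis, each difference $\psi_j-\psi_i$ between neighbours is $\rho\sigma$ times a linear combination of the $\xi$'s whose squared coefficients add up to $O(\log n)$. By Hoeffding's inequality, all these differences are $O(\sigma\log n)$ with probability tending to one.

Under the new rule, equations \eqref{eq} decouple into
\[
p_{i,k+1}=\big(1-\beta_i+\beta_i(u_{i,k}+u_{i,k+1})\big)p_{i,k},\qquad\beta_i=\frac{\beta(1-a)}{1-f_i}\in[\beta/2,1].
\]
They have a solution by Brouwer's theorem, and it defines $s$. Proposition~\ref{prop:conv} holds for this rule with the same proof.

Let $g_i$ be the map $g$ with parameter $\beta_i$. Summing gives $u_{i,k+1}=g_i(u_{i,k})-g_i(u_{i,K})$. Hence $p_{i,0}=g_i(u_{i,K})$ and $B_i=E_i$. If $u_{i,\lfloor K/2\rfloor}\le1/2$, then $u_{i,k+1}\le(1-\beta/4)u_{i,k}$ from this level on, so $u_{i,K}\le e^{-cK}$. Otherwise $1-u_{i,k+1}\ge(1+\beta/4)(1-u_{i,k})$ up to this level, so $p_{i,0}\le Ce^{-cK}$.
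\end{proof}

\section{Conclusion}\label{sec:concl}

For small overlap and imbalance, two-choice regulation moves bikes as a resistor network carries current, and the capacity of the stations bounds the voltage. In a large planar city with weak random heterogeneity, this gives the exact law \eqref{main} in place of an exponential gain.

Two restrictions remain. The threshold $a_0(\beta)$ on the overlap is not explicit. It serves to keep each cluster close to a front, and we expect \eqref{main} to hold without it, but this is not proved. Also, clusters are infinitely large, so a grid of single stations is not covered. A further question is whether the biases of Proposition~\ref{prop:bias}, which require knowing the demands, can be learned locally.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pressure}}
Both problems are treated together. If $\chi'$ is admissible for the width $\kappa W$, concavity bounds its value by $\cE(h,W)+\av{r(\chi'-\chi)}$. Hence
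\begin{equation}\label{super}
\cE(h,\kappa W)\le\cE(h,W)+(\kappa-1)\Pi(h,W),\qquad\kappa\ge0.
\end{equation}
By letting $\kappa\to1$ from both sides, it suffices to prove, for each fixed $\kappa>0$, that
\begin{equation}\label{goal}
\cE(\eta,\kappa W)-\cE(\eta,W)\to\frac{\log\kappa}{4\pi}.
\end{equation}

Let $\eta_t=e^{t\Delta}\eta$. Changing one $\xi_i$ changes $\cE(\eta_t+b,W)$ by at most $CW/n^2$, for any $t\ge0$ and any constant $b$. By the Efron--Stein inequality, its variance tends to zero. So we may prove \eqref{goal} in expectation.

Put $F_t(W)=\E\,\cE(\eta_t,W)$ and
\[
v(t)=\E\,\eta_t(0)^2=n^{-2}\sum_{k\ne0}e^{-2t(4-2\cos k_1-2\cos k_2)},
\]
where $k$ runs over the dual torus. Then $v(t)\le C/(1+t)$, and $tv(t)\to1/(8\pi)$ when $t\to\infty$ and $t/n^2\to0$. By Hoeffding's inequality, $\E|\eta_t(0)|^3\le Ct^{-3/2}$.

\emph{Step 1: small scales do not feel the walls.} Let $\chi_t$, $r_t$ and $b_t$ be a maximizer, its residual and its multiplier for $(\eta_t,W)$. Note that $b_t=\av{r_t}$. The function $t\mapsto\cE(\eta_t,W)$ is Lipschitz. Where it is differentiable, its derivative is
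\begin{equation}\label{deriv}
\av{\chi_t\Delta\eta_t}=\av{\eta_t\Delta\chi_t}=\av{\eta_tr_t}-\av{\eta_t^2}.
\end{equation}
We have $\Delta\chi_t\le0$ on the upper wall and $\Delta\chi_t\ge0$ on the lower wall. So $r_t$ lies between $0$ and $\eta_t+b_t$. In particular $\av{\eta_tr_t}\ge\av{r_t^2}-\av{r_t}^2\ge0$. Since also $\cE(h,W)\le W\|h\|_1$, \eqref{deriv} gives, for $t\le W^2$,
\[
F_t(W)\le F_{W^2}(W)+\int_t^{W^2}v\le C\big(1+\log(W^2/t)\big).
\]

Taking $\kappa=0$ in \eqref{super} gives $\Pi\le\cE$. Hence
\[
|b_t|\le\|r_t\|_1\le C\,\cE(\eta_t,W)/W\le C\|\eta_t\|_1,
\]
and so $\av{\eta_t^2|r_t|}\le C\av{|\eta_t|^3}$. By the Cauchy--Schwarz inequality,
\[
\E\av{\eta_tr_t}\le\big(\E\|r_t\|_1\big)^{1/2}\big(\E\av{\eta_t^2|r_t|}\big)^{1/2}\le C\Big(\frac{1+\log(W^2/t)}W\Big)^{1/2}t^{-3/4}.
\]
For $\varepsilon\in(0,1)$, the integral of this bound over $[0,\varepsilon W^2]$ is at most $C\varepsilon^{1/5}$. Integrating \eqref{deriv} thus gives, uniformly in $W$ and $n$,
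\begin{equation}\label{split}
F_0(W)=F_{\varepsilon W^2}(W)+\int_0^{\varepsilon W^2}v(t)\,dt+O(\varepsilon^{1/5}).
\end{equation}

\emph{Step 2: for fixed $\varepsilon$, $F_{\varepsilon W^2}(W)$ has a limit.} In this step constants may depend on $\varepsilon$ and on a fixed real $b$. Consider first the free problem for $h=\eta_{\varepsilon W^2}+b/W$, for which $\E(Wh(0))^2\le C$. For $m\ge3$, let $N_m$ be the expected value per site of the same problem on a square of side $\lfloor mW\rfloor$, with only its inner edges.

Tile all but a vanishing proportion of the torus with such squares. Deleting the other edges gives $\E\,\cE(h,W)\le N_m+o(1)$.

Conversely, multiply the maximizer of each square by a cutoff with values in $[0,1]$. Take it equal to $0$ on the boundary and to $1$ at distance more than $W$ from it, with slope at most $1/W$. Extend by zero. The result is admissible. It differs from the maximizers on a proportion $O(1/m)$ of each square, where its differences grow by at most $1$. The expected Dirichlet energy per site of the maximizers is bounded, since their value is nonnegative. By the Cauchy--Schwarz inequality,
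\[
\E\,\cE(h,W)\ge N_m-Cm^{-1/2}-o(1).
\]

For fixed $m$, rescale space and $\chi$ by $W$. The problem on the square is then the finite-difference version of
\[
\max\Big\{m^{-2}\int_{[0,m]^2}\big(\tilde h\chi-\tfrac12|\nabla\chi|^2\big):\ \chi\in H^1,\ -\theta\le\chi\le1-\theta\Big\},
\]
with $\tilde h(y)=Wh(\lfloor Wy\rfloor)$. For a fixed $\tilde h\in L^2$ the discrete values converge to this one: use smooth competitors for one inequality and piecewise linear interpolation for the other. All these values are uniformly Lipschitz in $\tilde h\in L^2$.

By Lindeberg's theorem and the local limit theorem, the finite-dimensional laws of $\tilde h$ converge to those of the Gaussian field with mean $b$ and covariance $(8\pi\varepsilon)^{-1}e^{-|y-y'|^2/(8\varepsilon)}$. The bound $\E|\partial\eta_t|^2\le C/t^2$ gives tightness in $L^2([0,m]^2)$. As second moments are bounded, $N_m$ converges. Letting $m\to\infty$ shows that $\E\,\cE(h,W)$ converges, to a limit depending only on $(\varepsilon,b,\theta)$. By the variance bound, $\cE(h,W)$ converges in probability to the same limit.

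By Lagrange duality, the constrained value is the minimum over $b$ of these free values. They are $1$-Lipschitz in $b$. They are also at least $\min(\theta,1-\theta)|b|$, as a constant $\chi$ shows. So the minimum converges in probability. It converges in mean as well, since it lies between $0$ and $W\|\eta_{\varepsilon W^2}\|_1$.

\emph{Step 3.} Write \eqref{split} for $\kappa W$ and for $W$, and subtract. By Step 2, the first terms on the right have the same limit. Hence
\[
F_0(\kappa W)-F_0(W)=\int_{\varepsilon W^2}^{\varepsilon\kappa^2W^2}v(t)\,dt+O(\varepsilon^{1/5})+o(1)=\frac{\log\kappa}{4\pi}+O(\varepsilon^{1/5})+o(1).
\]
Letting $\varepsilon\to0$ proves \eqref{goal}. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}
Let $r=\eta+b+\Delta\chi$, $\nu=W^{-2}$ and $G=(\nu-\Delta)^{-1}(\eta+b+\nu\chi)$. Then $(\nu-\Delta)(\chi-G)=-r$. Let $\partial$ be the difference in any of the four lattice directions. The kernel of $\partial e^{t\Delta}$ has $\ell^1$ norm at most $Ct^{-1/2}$, and $|\chi|\le2W$. Therefore
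\[
|\partial G|\le H:=C+|\partial(\nu-\Delta)^{-1}\eta|.
\]
The field $H$ does not depend on $b$ or $W'$. By Fourier analysis, $\partial(\nu-\Delta)^{-1}\eta$ is at each point a linear combination of the $\xi$'s whose squared coefficients add up to $O(\log W)$. Let $h_0=C_2\log W$ with $C_2$ large. By Hoeffding's and Markov's inequalities, $\av{(H-h_0)^+}\le W^{-9}$ with probability tending to one.

Put $D=\partial(\chi-G)$ and $D_0=(D-h_0)^+$. We claim that
\[
(\nu-\Delta)D_0\le(\nu+4)(H-h_0)^+.
\]
At a point where $D\le\max(H,h_0)$, this follows from $(\nu-\Delta)D_0\le(\nu+4)D_0$. At any other point, $\partial\chi>0$. The point is then not on the upper wall, and its neighbour is not on the lower wall, so $\partial r\ge0$. As $D_0\ge D-h_0$ everywhere, with equality at this point, $(\nu-\Delta)D_0\le(\nu-\Delta)D=-\partial r\le0$ there.

Averaging over the torus gives $\av{D_0}\le5W^{-7}$. Hence $\av{(\partial\chi-2h_0)^+}\le6W^{-7}$ in each of the four directions. Since $|\partial\chi|\le2W$, both estimates follow. \qed

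\end{document}
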